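# Pseudo-deterministic quantum spectral sparsification and discriminative canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative canonical correlation analysis (DCCA), like least squares and Laplacian systems, depends on its data only through a sum of $n$ positive semidefinite $d\times d$ matrices. Known quantum algorithms approximate such sums by random sampling, so different runs give different answers. We show that this randomness can be removed from the output. For integer entries of at most $L$ bits, our algorithm makes $\widetilde O(\sqrt{nd}\,(1/\epsilon+\sqrt L))$ queries to the summands. With high probability it returns a $(1\pm\epsilon)$ spectral sparsifier determined by the input alone. For polylogarithmic $L$ and sufficiently small $\epsilon\ge\max(d^{-1/2},\sqrt{d/n})$, this is optimal up to logarithms among all quantum algorithms. This algorithm is efficient in queries only; a second one uses $n^{1/2+\alpha}\mathrm{poly}(d,L,1/\epsilon)$ gates for any fixed $\alpha>0$. Both give reproducible approximate DCCA with no assumption on rank, conditioning or eigenvalue gaps.

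## I. Introduction

Quantum search speeds up importance sampling: a weighted sample of $s$ items out of $n$ can be collected with about $\sqrt{ns}$ queries. Apers and de Wolf [1] used this to sparsify graphs. Apers and Gribling [2] used it to approximate any $n\times d$ matrix spectrally with $\widetilde O(\sqrt{nd}/\epsilon)$ row queries. In both cases the output is a random sample.

DCCA [3] extracts features from two views of labelled data by centering the samples and solving a generalized eigenvalue problem. Li *et al.* [4] gave a quantum algorithm that prepares its projection vectors as states in time $\widetilde O(n\sqrt{p+q})$, where $p$ and $q$ are the dimensions of the views. That bound needs conditions on the entries and on the condition number.

Our starting point is their Lemma 1, stated as a unitary that writes one estimate of a mean into a register. Its proof, by amplitude estimation, gives an accurate estimate, but not always the same one. Writing a single value with no garbage requires a *pseudo-deterministic* algorithm [5], whose output is, with high probability, a fixed function of the input. The distinction also matters for DCCA itself, where nearly equal eigenvalues can turn small sampling errors into entirely different features. A shared random seed can make runs agree, but the answer then depends on the seed, and the guarantee covers only data chosen independently of it.

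Pseudo-determinism can be costly. By the sensitivity argument of Ref. [6], it raises the cost of estimating one mean to small constant error from $O(1)$ queries to $\Omega(n)$ classical or $\Omega(\sqrt n)$ quantum queries. Pseudo-deterministic quantum algorithms are known for search and for subset-finding problems [7,8]. The general bound of Aaronson, Gur and Li [8] is $O((R+V)\sqrt n)$, where $R$ and $V$ are the classical costs of finding and verifying a solution. For sparsification, both of these costs are linear in $n$.

Here we prove that importance sampling with a matrix Chernoff guarantee can be made pseudo-deterministic with $\widetilde O(\sqrt{ns})$ queries. For data of polylogarithmic bit length, the query bounds of Refs. [1,2] can then be attained pseudo-deterministically. We are not aware of an earlier sublinear-query pseudo-deterministic sparsification algorithm.

The proof halves the data repeatedly, as in the discrepancy method [9]. Each halving is reduced to *range avoidance*, the problem of finding a point outside the range of a map. Our avoidance procedure adapts the tree constructions of Korten, of Chen, Hirahara and Ren, and of Li [10], and the linear orders of Korten and Pitassi [11]. We place the orders on the domain of the map itself, so that quantum minimum finding gives a square-root cost.

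Section II reviews DCCA and the tools we use. Section III states the results, gives the algorithm in Sec. III A and analyzes it in Sec. III B. Section IV concludes.

## II. Review of DCCA and pseudo-deterministic algorithms

DCCA receives $n$ samples $(\mathbf a_i,\mathbf b_i)\in\mathbb R^p\times\mathbb R^q$ from $c$ classes. Let $\mathbf f_i\in\{0,1\}^c$ indicate the class of sample $i$, let $F=[\mathbf f_1,\dots,\mathbf f_n]$, and let $n'$ be the largest class size.

***Step 1.** Mean-centering.* Subtracting the sample means gives $X\in\mathbb R^{p\times n}$ and $Y\in\mathbb R^{q\times n}$. The class sums are $\mathbb X=XF^T$ and $\mathbb Y=YF^T$.

***Step 2.** The eigenvalue problem.* Solve $D\mathbf v=\lambda E\mathbf v$ on the range of $E$, where
$$
D=\begin{pmatrix}0&\mathbb X\mathbb Y^T\\ \mathbb Y\mathbb X^T&0\end{pmatrix},\qquad
E=\begin{pmatrix}XX^T&0\\0&YY^T\end{pmatrix}. \tag{1}
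$$
Since $\|F\|^2=n'$, the quotient $\mathcal R(\mathbf v)=\mathbf v^TD\mathbf v/\mathbf v^TE\mathbf v$ and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ lie in $[-n',n']$.

An input is a string $x\in\Omega^n$ over a finite alphabet, and one quantum query returns one item $x_i$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, in $1/\epsilon$ and in the bit length of an item. We write PSD for positive semidefinite and $H^+$ for the pseudoinverse.

An algorithm is pseudo-deterministic (PD) if every admissible input has one valid answer that is returned with probability at least $2/3$. Taking the majority of $O(\log(1/\Delta))$ runs reduces the error to $\Delta$. Copying the answer and uncomputing then implements an oracle for that answer to within $O(\sqrt\Delta)$. Thus PD subroutines can be called in superposition at logarithmic overhead. We describe error-free executions and halt any run that exceeds its budget.

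We use three known facts.

**(F1)** Among $N$ items, $\widetilde O(\sqrt{Nr})$ queries suffice to decide whether at most $r$ are marked and, if so, to list them [12].

**(F2)** The minimum of a total order on $N$ items can be found with $O(\sqrt N)$ comparisons [13].

**(F3)** Let $Y_i$ be symmetric $m\times m$ matrices with $\|\sum_iY_i^2\|\le\nu$. For independent uniform signs $\sigma_i$, we have $\Pr[\|\sum_i\sigma_iY_i\|\ge\theta]\le2m\,e^{-\theta^2/(2\nu)}$ [14].

## III. Quantum algorithm for sparsification and DCCA

**Theorem 1** (importance sampling). *Suppose a known rule assigns to each pair $(i,x_i)$ a PSD $m\times m$ matrix $V_i$ and a number $t_i\ge\|V_i\|$. Suppose the input satisfies $\sum_iV_i\preceq\mathrm{Id}$ and $\sum_it_i\le T$, for a known $T\ge1$. Let $0<\epsilon\le1$ and $s=T\log(2m)/\epsilon^2$. A PD quantum algorithm with $\widetilde O(\sqrt{ns})$ queries outputs nonnegative weights $w_i$, of which $\widetilde O(s)$ are nonzero, together with the corresponding items, such that*
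$$
\Big\|\sum_iw_iV_i-\sum_iV_i\Big\|\le\epsilon .
$$

Here $s$ is the sample size given by the matrix Chernoff bound. Diagonal matrices give sensitivity sampling for any finite family of nonnegative functions with known sensitivity bounds and normalizations. The next theorem needs no such prior knowledge.

**Theorem 2** (sparsification). *Let the items be PSD integer $d\times d$ matrices $M_1,\dots,M_n$ with entries at most $2^L$ in absolute value, $L\geq 1$. Let $G=\sum_iM_i$ and $0<\epsilon<1$.*

*(a) A PD quantum algorithm with $\widetilde O(\sqrt{nd}\,(1/\epsilon+\sqrt L))$ queries outputs $\widehat G=\sum_iw_iM_i$, with $w_i\ge0$ and $\widetilde O(d/\epsilon^2)$ nonzero weights, such that*
$$
(1-\epsilon)G\preceq\widehat G\preceq(1+\epsilon)G. \tag{2}
$$
*(b) For every fixed $\alpha>0$, a uniform PD quantum algorithm outputs a matrix satisfying Eq. (2) using $n^{1/2+\alpha}\mathrm{poly}(d,L,1/\epsilon)$ queries and gates.*

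Edge Laplacians give graph sparsification, and rank-one summands give spectral approximation of tall matrices. The case $d=1$ gives a garbage-free mean of nonnegative numbers with relative error.

**Theorem 3** (DCCA). *Let each item be a labelled sample with $L$-bit integer coordinates, and put $d=p+q+c+1$. At either cost in Theorem 2, a PD quantum algorithm outputs matrices $\widehat D,\widehat E$ with $(1-\epsilon)E\preceq\widehat E\preceq(1+\epsilon)E$ whose quotient satisfies*
$$
|\widehat{\mathcal R}(\mathbf v)-\mathcal R(\mathbf v)|\le\epsilon n'\qquad\text{whenever }E\mathbf v\ne0 . \tag{3}
$$
*Hence the $j$th eigenpair of $(\widehat D,\widehat E)$ satisfies $|\widehat\lambda_j-\lambda_j|\le\epsilon n'$ and $|\mathcal R(\widehat{\mathbf v}_j)-\lambda_j|\le2\epsilon n'$, for every $j$.*

### A. Algorithm

By padding with zero matrices, assume $n=2^h\ge2$. Write $[K]=\{0,\dots,K-1\}$ and index the items by $[n]$. We need two lemmas.

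**Lemma 1** (range avoidance). *Let $K\ge2$ be a power of two. Given an oracle for any map $C:[K]\to[K]^2$, a PD quantum algorithm finds a pair outside its range with $\widetilde O(\sqrt K)$ queries.*

*Proof.* See Appendix A.

Suppose a known predicate of $(i,x_i)$ declares some items *active*, and fix an integer $r\ge1$. A *group* is a maximal dyadic interval of $[n]$ containing at most $r$ active items. The groups partition $[n]$. The *content* of a group is the set of pairs $(i,x_i)$ for its active items. Put
$$
J=\lceil\log_2(2n|\Omega|^n)\rceil+1,\qquad u=\lceil\log_2J\rceil,\qquad \ell=2u(h+1)^2 . \tag{4}
$$
Note that $\ell=\widetilde O(1)$ and that $\ell$ does not depend on $r$.

**Lemma 2** (simultaneous signing). *Suppose a known rule assigns to every possible content a set of forbidden vectors in $\{\pm1\}^n$, of density at most $2^{-\ell-1}$. A PD quantum algorithm with $\widetilde O(\sqrt{nr})$ queries finds a vector that no group forbids.*

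*Proof.* See Appendix B.

**Proof of Theorem 1.** Put $\rho_i=t_i/T+1/n$ and $W_i=V_i\oplus(\rho_i/2)$. The extra coordinate will control the number of surviving items. We have $\sum_iW_i\preceq\mathrm{Id}$ and $\|W_i\|\le T\rho_i$. Set
$$
\theta=\frac{\epsilon}{3h},\qquad r=\left\lceil\frac{16T(h+1)\,(\ell+2+\ln(m+1))}{\theta^2}\right\rceil=\widetilde O(s).
$$
Start with all $w_i=1$. At the start of round $k=0,1,\dots$, with $\tau=2^k/n$, we maintain
$$
w_i\ne0\ \Rightarrow\ w_i\rho_i\ge\tau,\qquad\qquad \Big\|\sum_i(w_i-1)W_i\Big\|\le3k\theta. \tag{5}
$$
Both conditions hold for $k=0$. For $k\le h$ they give $\sum_iw_iW_i\preceq2\,\mathrm{Id}$. The last coordinate then gives $\sum_iw_i\rho_i\le4$, so at most $4/\tau$ weights are nonzero. Each round has four stages.

(1) If $4/\tau\le r$, list the items of nonzero weight by (F1) and stop. This happens by round $h$, so the final error is at most $3h\theta=\epsilon$.

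(2) Otherwise call item $i$ active if $0<w_i\rho_i<2\tau$. At each of the $h$ lengths above one, at most $4/(\tau r)$ dyadic intervals contain more than $r$ active items. These intervals are the internal nodes of a binary tree whose leaves are the groups. Since $4/(\tau r)>1$, the number of groups is at most
$$
g=\frac{4(h+1)}{\tau r}. \tag{6}
$$

(3) For a group $I$, with sums over its active items, define
$$
\Delta_I(\sigma)=\sum_i\sigma_iw_iW_i,\qquad R_I=\sum_iw_iW_i+\frac1g\,\mathrm{Id}.
$$
Let $I$ forbid $\sigma$ unless $-\theta R_I\preceq\Delta_I(\sigma)\preceq\theta R_I$.

For any content, the PSD matrices $Y_i=R_I^{-1/2}w_iW_iR_I^{-1/2}$ satisfy $\sum_iY_i\preceq\mathrm{Id}$ and $\|Y_i\|\le2\tau Tg$. Hence $\|\sum_iY_i^2\|\le2\tau Tg=8T(h+1)/r$. By (F3), the forbidden density is at most $2e^{-\ell-2}\le2^{-\ell-1}$. Use Lemma 2 to find a vector $\sigma$ that no group forbids.

(4) Replace each active $w_i$ by $(1+\sigma_i)w_i$. Active items are deleted or doubled, so the first condition in Eq. (5) holds with $2\tau$. The weighted sum changes by $\sum_I\Delta_I(\sigma)$. Since $\sum_IR_I\preceq3\,\mathrm{Id}$, this change has norm at most $3\theta$, which gives the second condition.

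Each current weight is a function of $(i,x_i)$ and the earlier sign vectors, so testing activity takes $O(1)$ queries. Every round is PD and costs $\widetilde O(\sqrt{nr})$ queries. ∎

We now give the algorithm for Theorems 2(a) and 3.

***Step 1.** Find a crude upper bound on $G$.*

Start with $S=0$ and scan the items in order. Add $M_i$ to $S$ if its range is not contained in that of $S$, or if $\mathrm{tr}(S^+M_i)>1$. This is a deterministic form of online row sampling [15].

A skipped item satisfies $M_i\preceq S$, and $S$ only grows. At the end, therefore, $M_i\preceq S\preceq G$ for all $i$. The matrix $H_0=nS$ satisfies $G\preceq H_0\preceq nG$.

***Step 2.** Improve the upper bound.*

We refine iteratively, in the spirit of Ref. [16]. Given a known $H\succeq G$, apply Theorem 1 with accuracy $\eta$ to
$$
V_i=(H^+)^{1/2}M_i(H^+)^{1/2},\qquad t_i=\mathrm{tr}(H^+M_i),\qquad T=d. \tag{7}
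$$
The range of each $M_i$ lies in that of $H$, so the output $G'=\sum_iw_iM_i$ satisfies
$$
-\eta H\preceq G'-G\preceq\eta H. \tag{8}
$$
Take $H=H_k$ and $\eta=1/4$, and set $H_{k+1}=G'+H_k/4$. Then $G\preceq H_{k+1}\preceq G+H_k/2$. By induction $H_k\preceq(2+n2^{-k})G$, so $G\preceq H_h\preceq3G$.

***Step 3.** Sparsify.*

Apply Eq. (8) with $H=H_h$ and $\eta=\epsilon/3$. The result $\widehat G$ satisfies Eq. (2).

***Step 4.** Postprocessing for DCCA.*

Run Steps 1–3 with accuracy $\delta=\epsilon/5$ on $M_i=\mathbf z_i\mathbf z_i^T$, where $\mathbf z_i=(1,\mathbf a_i,\mathbf b_i,\mathbf f_i)$. The centered scatter matrix $\Sigma$ of the vectors $(\mathbf a_i,\mathbf b_i,\mathbf f_i)$ is a Schur complement of $G$:
$$
\mathbf y^T\Sigma\,\mathbf y=\min_{t\in\mathbb R}\,(t,\mathbf y)^TG\,(t,\mathbf y).
$$
Define $\widehat\Sigma$ from $\widehat G$ in the same way. Then $(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma$, and consequently
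$$
|\mathbf y^T(\widehat\Sigma-\Sigma)\mathbf y'|\le\delta\,(\mathbf y^T\Sigma\mathbf y)^{1/2}(\mathbf y'^T\Sigma\mathbf y')^{1/2}. \tag{9}
$$
The matrices $XX^T,YY^T,\mathbb X,\mathbb Y$ are blocks of $\Sigma$. Form $\widehat D,\widehat E$ by Eq. (1) from the corresponding blocks of $\widehat\Sigma$. This gives $(1-\delta)E\preceq\widehat E\preceq(1+\delta)E$.

The label block of $\Sigma$ is at most $FF^T\preceq n'\,\mathrm{Id}$. For $\mathbf v=(\mathbf v_x,\mathbf v_y)$, Eq. (9) therefore gives
$$
\|(\widehat{\mathbb X}-\mathbb X)^T\mathbf v_x\|\le\delta\sqrt{n'}\,\|X^T\mathbf v_x\|,
$$
while $\|\mathbb X^T\mathbf v_x\|\le\sqrt{n'}\,\|X^T\mathbf v_x\|$. The same holds for $Y$. Thus $|\mathbf v^T(\widehat D-D)\mathbf v|\le(2\delta+\delta^2)\,n'\,\mathbf v^TE\mathbf v$, and
$$
|\widehat{\mathcal R}(\mathbf v)-\mathcal R(\mathbf v)|\le\frac{3\delta+\delta^2}{1-\delta}\,n'\le\epsilon n'.
$$
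Since $E$ and $\widehat E$ have the same range, the min–max principle gives the remaining claims of Theorem 3. A fixed deterministic eigensolver now returns the same projection vectors on every successful run, even when eigenvalues coincide.

### B. Complexity analysis

Appendix C shows that Step 1 adds $A=O(d(L+\log(nd)))$ items. If the next item to be added lies $b$ positions ahead, applying (F2) to windows of doubling length finds it with $\widetilde O(\sqrt b)$ queries. The gaps, including the last one, sum to $O(n)$. By the Cauchy–Schwarz inequality, the scan costs $\widetilde O(\sqrt{n(A+1)})$.

Step 2 calls Theorem 1 $h$ times at constant accuracy, and Step 3 calls it once. Table I collects the costs and completes the proof of Theorem 2(a). Part (b) is proved in Appendix D.

**Table I.** Query complexity of each step.

| Step | Result | Queries |
|---|---|---|
| 1 | $G\preceq H_0\preceq nG$ | $\widetilde O(\sqrt{ndL})$ |
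| 2 | $G\preceq H_h\preceq3G$ | $\widetilde O(\sqrt{nd})$ |
| 3 | $\widehat G$ | $\widetilde O(\sqrt{nd}/\epsilon)$ |
| 4 | $\widehat D,\widehat E$ | none |

The following bounds hold for all bounded-error quantum algorithms, PD or not.

**Proposition 4.** *(a) There is a constant $\epsilon_0>0$ such that, for $d^{-1/2}\le\epsilon\le\epsilon_0$ and $n\ge d/\epsilon^2$, achieving Eq. (2) requires $\Omega(\sqrt{nd}/\epsilon)$ queries. This holds even for entries in $\{0,\pm1\}$.*

*(b) Let $n$ be even, $2\le p\le n/16$, $1\le q\le p$ and $c=2$. For integer samples with entries at most $n$ in absolute value, estimating the DCCA eigenvalue $\lambda_1$ within $n'/5$ requires $\Omega(\sqrt{n(p+q)})$ queries.*

*Proof.* See Appendix E.

Thus, for polylogarithmic $L$, pseudo-determinism costs only logarithmic factors in queries for sparsification in range (a). The same is true of constant-accuracy DCCA in range (b).

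One sample query costs $O(p+q)$ entry queries in the model of Ref. [4]. Relative to that work, Theorem 3 improves the dependence on $n$, removes the conditioning assumptions and gives reproducible classical output. Its dependence on $p+q$ is larger.

## IV. Conclusion

We have shown that the quantum query speedup for spectral sparsification of integer data does not need random output. The key step splits the error of a halving into conditions on small groups and satisfies all of them by range avoidance. The resulting Gram matrix can be written into a register without garbage, and any deterministic computation on it, including DCCA, is reproducible.

Two questions remain. The query-optimal algorithm uses a table found by exhaustive search, and the gate-efficient one loses a factor $n^\alpha\mathrm{poly}(d,L,1/\epsilon)$. We do not know whether one algorithm can be both gate-efficient and query-optimal. We also do not know whether the term $\sqrt{ndL}$ can be removed.

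## Appendix A: Proof of Lemma 1

Write $C=(C_0,C_1)$. Take a complete binary tree with $4K$ leaves, and denote the children of $v$ by $v0$ and $v1$. Label the leaves in a fixed way by elements of $[K]$, so that the $2K$ sibling pairs carry distinct pairs of labels.

Define a total order $\prec_v$ on $[K]$ for each node $v$. At a leaf, its label comes first and the other elements follow in their usual order. At an internal node, order the elements $a$ lexicographically by
$$
\big(C_0(a),\,C_1(a),\,a\big),
$$
using $\prec_{v0}$, $\prec_{v1}$ and the usual order in the three positions.

To compare $a$ and $a'$, query $C(a)$ and $C(a')$ and locate the first position in which the triples differ. This leads to at most one recursive comparison. A comparison therefore takes $O(\log K)$ queries, and (F2) finds the minimum $\mu_v$ of $\prec_v$ with $\widetilde O(\sqrt K)$ queries.

The pair $(\mu_{v0},\mu_{v1})$ is the lexicographically least possible value of $C$ at node $v$. Hence
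$$
(\mu_{v0},\mu_{v1})\in\mathrm{range}(C)\ \Longrightarrow\ C(\mu_v)=(\mu_{v0},\mu_{v1}). \tag{A1}
$$

Now set $\gamma_{\rm root}=\mu_{\rm root}$ and $(\gamma_{v0},\gamma_{v1})=C(\gamma_v)$. At a leaf, $\mu_v$ is the known label. Some leaf has $\gamma_v\ne\mu_v$, since otherwise $C$ would take $2K$ distinct values. Each $\gamma_v$ costs $O(\log K)$ queries, so (F2) finds the leftmost such leaf with $\widetilde O(\sqrt K)$ queries.

Compute the minima along the path from the root to this leaf. Let $v$ be the last node on the path with $\gamma_v=\mu_v$. Then $C(\mu_v)\ne(\mu_{v0},\mu_{v1})$. Compute and output $(\mu_{v0},\mu_{v1})$, which lies outside the range by Eq. (A1). It is determined by $C$, and we used $O(\log K)$ minimum findings. ∎

## Appendix B: Proof of Lemma 2

For $j=0,\dots,h$, put $K_j=2n/2^j$. A *key* consists of $u$ digits from $[K_j]^2$ for each $j$. By Eq. (4), there are at most $2^\ell$ keys.

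*A table with short lists.* As in Newman's argument [17], assign an independent uniform sign vector to each key. For a fixed input and a fixed group, the probability that at least $J$ keys receive forbidden vectors is at most $(2^\ell\,2^{-\ell-1})^J=2^{-J}$. There are fewer than $2n|\Omega|^n<2^J$ choices of input and group.

Hence there is a table for which every group of every input forbids fewer than $J$ keys. Use the lexicographically first such table. Finding it requires no queries.

*Choosing a key.* We fix one digit at a time, by the familiar halving method of diagonalization. The *list* of a group consists of its forbidden keys that agree with all digits fixed so far.

To fix a digit belonging to $j$, number the dyadic intervals of length $2^j$ by distinct elements of $[K_j]$. Suppose interval $I$ is a group and more than half of its list has the same value at this digit. Then let $C(I)$ be that value. At all other arguments, let $C$ equal $(0,0)$.

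Choose the digit outside the range of $C$ by Lemma 1. Every group of length $2^j$ then keeps at most half of its list. After the $u$ digits belonging to $j$, all these lists are empty. Once every $j$ has been treated, no group forbids the key, and we output its sign vector.

*Cost.* To evaluate $C(I)$, apply (F1) to $I$ and to its parent, if there is one. This decides whether $I$ is a group and, if so, returns its content, with $\widetilde O(\sqrt{2^jr})$ queries. The content determines the whole list.

Since $C(I)$ is a function of the input, it can be evaluated in superposition. Each digit therefore costs
$$
\widetilde O\big(\sqrt{K_j}\,\sqrt{2^jr}\big)=\widetilde O(\sqrt{nr})
$$
queries, and there are $u(h+1)=\widetilde O(1)$ digits. ∎

## Appendix C: The number of additions in Step 1

We use a determinant potential, as in Ref. [15], measured in lattice coordinates.

Let the columns of $U$ be a basis of the lattice $\mathrm{range}(S)\cap\mathbb Z^d$. This basis extends to one of $\mathbb Z^d$, so $U$ has an integer left inverse. Every PSD integer matrix $M$ with range in that of $S$ can thus be written as $UM'U^T$ with $M'$ integral and PSD.

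Put $\psi(S)=\det S'$ and $\psi(0)=1$. This is a positive integer independent of the basis. The product of the nonzero eigenvalues of $S$ equals $\psi(S)\det(U^TU)$, so $\psi(S)\le(nd2^L)^d$.

An addition that preserves the range multiplies $\psi$ by
$$
\det(\mathrm{Id}+S'^{-1}M')\ge1+\mathrm{tr}(S^+M)>2 .
$$
For an addition that enlarges the range, extend $U$ to a basis of the new lattice and split $M'$ into blocks accordingly. The block $M'_{22}$ is integral and positive definite. Therefore
$$
\psi(S+M)=\det M'_{22}\,\det\!\big(S'+M'_{11}-M'_{12}(M'_{22})^{-1}M'_{21}\big)\ge\psi(S).
$$
The range grows at most $d$ times, so there are at most $d+d\log_2(nd2^L)$ additions. ∎

## Appendix D: Proof of Theorem 2(b)

We replace Lemma 2 by a search over a small explicit family of sign vectors.

*Crude sums.* Fix $\beta>0$. We first give a PD algorithm that, for $N$ nonnegative $b$-bit integers $z_i$, returns $Z$ with
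$$
\sum_iz_i\le Z\le O(N^\beta)\sum_iz_i. \tag{D1}
$$
It uses $O(N^{1/2+\beta})$ evaluations and $N^{1/2+\beta}\mathrm{poly}(b,\log N)$ gates.

Consider first a constant number $B$ of inputs. Find their maximum $z^*$, and return zero if $z^*=0$. Otherwise apply Theorem 2(a), with $d=1$ and $\epsilon=1/3$, to the integers $\lceil Bz_i/z^*\rceil\le B$. Return $\lceil3z^*\widehat G/(2B)\rceil$, which lies between $\sum_iz_i$ and $4\sum_iz_i$.

This uses $Q=\sqrt B\,\mathrm{polylog}\,B$ evaluations. Apart from arithmetic on the $z_i$, it is a fixed finite circuit. If its inputs are supplied with error $1/(100Q)$ in norm, then $O(\log Q)$ repetitions and uncomputation supply its output with the same error.

Choose $B$ so large that $4\le B^\beta$ and that the resulting number of evaluations is at most $B^{1/2+\beta}$. Composing this circuit along a $B$-ary tree of depth $\lceil\log_BN\rceil$ gives Eq. (D1) at the stated cost.

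*Signing.* We need Theorem 1 only in the setting of Eq. (7). There $\|V_i\|_F\le t_i$, so every active item satisfies $\|w_iW_i\|_F\le4d\tau$. Let $P=O(n^\beta)$, with $P\ge1$, bound the factor in Eq. (D1) for $N\le n$. Redefine
$$
r=\lceil64P(h+1)^2d^2/\theta^2\rceil .
$$
There is an explicit multiset of $O(h^2r^2)$ strings $y\in\{0,1\}^h$ on which every nontrivial parity has bias at most $1/r$ [18]. Put $\sigma^y_i=(-1)^{y\cdot i}$ and
$$
\Phi(y)=\sum_I\|\Delta_I(\sigma^y)\|_F^2,
$$
where $I$ ranges over the groups. Expanding the squares shows that the average of $\Phi$ is at most $g\cdot2r(4d\tau)^2$.

For each $y$, estimate $\Phi(y)$ by applying Eq. (D1) to each interval length separately, with zero for intervals that are not groups. Choose the first $y$ with the least estimate. Then $\Phi(y)\le32Pgrd^2\tau^2$. By the Cauchy–Schwarz inequality and Eq. (6),
$$
\Big\|\sum_I\Delta_I(\sigma^y)\Big\|\le\sqrt{g\,\Phi(y)}\le4\sqrt{32}\,(h+1)\,d\sqrt{P/r}\le3\theta .
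$$
This is all that stage (4) in the proof of Theorem 1 requires.

*Gate count.* Each weight is computed from $(i,M_i)$ and at most $h$ stored strings $y$. The terms of $\Phi$ are computed from the weights and the numbers $\mathrm{tr}(H^+M_i)$ and $\mathrm{tr}(H^+M_iH^+M_j)$. They are rational, with a known common denominator and $\mathrm{poly}(d,L,h)$ bits. Thus all tests are exact, and the terms can be scaled to integers.

By (F1), one term for an interval of length $2^j$ takes $2^{j/2}\mathrm{poly}(r,d,L,h)$ gates. Equation (D1) uses $O((n/2^j)^{1/2+\beta})$ evaluations of such terms. Step 1 takes $\sqrt n\,\mathrm{poly}(d,L,h)$ gates. The total is $n^{1/2+O(\beta)}\mathrm{poly}(d,L,1/\epsilon)$, with an absolute constant in the exponent. Take $\beta$ small enough in terms of $\alpha$. ∎

## Appendix E: Proof of Proposition 4

A *block* is a string of length $b$ with one entry $\pm1$ and all other entries zero. Finding its sign requires $\Omega(\sqrt b)$ quantum queries [19].

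We use the XOR lemma and strong direct product theorem of Lee and Roland [20]. The first implies that computing the product of the signs of $N$ blocks requires $\Omega(N\sqrt b)$ queries. The second gives constants $c_0>0$ and $\gamma<1$ such that an algorithm with at most $c_0N\sqrt b$ queries finds all $N$ signs with probability at most $\gamma^N$.

(a) We hide edges in search instances, following Ref. [1]. By dropping one coordinate, we may assume that $d$ is even. For a small constant $\eta$, fix a $k$-regular graph on $d$ vertices with $k=\lfloor\eta/(4\epsilon^2)\rfloor$. It has $N=kd/2$ edges.

Give each edge $\{a,a'\}$ a block of length $\lfloor n/N\rfloor$. Replace its sign $s$ by $(e_a+se_{a'})(e_a+se_{a'})^T$, and let all other items be zero. Then $G_{aa'}=s$ and $\|G\|\le2k$.

Equation (2) gives $\|\widehat G-G\|_F^2\le4dk^2\epsilon^2$. So the entries of $\widehat G$ have the correct sign on all but $2dk^2\epsilon^2\le\eta N$ edges. Guessing the set of errors recovers every sign with probability at least $\frac23\,2^{-\mathsf h(\eta)N}$, where $\mathsf h$ is the binary entropy.

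Choose $\eta$ small, and then $\epsilon_0$ small, so that $k\ge1$ and this probability exceeds $\gamma^N$. The algorithm then needs $\Omega(\sqrt{nN})=\Omega(\sqrt{nd}/\epsilon)$ queries.

(b) Take two classes of size $n/2$. Let the second view be the class label $\pm1$, padded with zeros. By Eq. (1), $\lambda_1/n'$ is then the largest sample correlation between the label and a linear function $\mathbf v\cdot\mathbf a_i$.

In the first class put $\mathbf a_i=e_1$. The second class contains one sample $n(e_p-e_1)$ and $p-1$ blocks of length $\Theta(n/p)$. The sign $s_j$ of block $j$ is replaced by the sample $n(e_{j+1}-s_je_j)$. All remaining $\mathbf a_i$ are zero.

If $\prod_js_j=1$, some $\mathbf v$ with $v_1=1$ is orthogonal to the whole second class. Then $\lambda_1=n'$.

If $\prod_js_j=-1$, take any $\mathbf v$ and let $\xi$ be the vector of its values on the second class, extended by zero. It has at most $p$ nonzero entries. Telescoping gives $2n|v_1|\le\|\xi\|_1\le\sqrt p\,\|\xi\|$.

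After centering, the contribution of the first class therefore has norm $|v_1|\sqrt n/2\le\|\xi\|/16$. The components of $\xi$ along the label vector and along the constant vector each have norm at most $\sqrt{p/n}\,\|\xi\|\le\|\xi\|/4$. Hence the correlation is at most
$$
\frac{1/4+1/16}{1-1/4-1/16}=\frac5{11}.
$$
An estimate of $\lambda_1$ within $n'/5$ thus determines $\prod_js_j$. This requires $\Omega(p\sqrt{n/p})=\Omega(\sqrt{n(p+q)})$ queries. ∎

## References

[1] S. Apers and R. de Wolf, SIAM J. Comput. **51**, 1703 (2022).

[2] S. Apers and S. Gribling, arXiv:2311.03215 (2023).

[3] T.-K. Sun, S.-C. Chen, J.-Y. Yang, and P.-F. Shi, in *Proc. ICDM* (2008), p. 1043.

[4] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, and Q.-Y. Wen, arXiv:2206.05526 (2022).

[5] E. Gat and S. Goldwasser, ECCC Report TR11-136 (2011).

[6] O. Goldreich, S. Goldwasser, and D. Ron, in *Proc. ITCS* (2013).

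[7] S. Goldwasser, R. Impagliazzo, T. Pitassi, and R. Santhanam, in *Proc. CCC* (2021).

[8] H. Aaronson, T. Gur, and J. Li, arXiv:2602.17647 (2026).

[9] B. Chazelle, *The Discrepancy Method* (Cambridge University Press, 2000).

[10] O. Korten, in *Proc. FOCS* (2021); L. Chen, S. Hirahara, and H. Ren, in *Proc. STOC* (2024); Z. Li, in *Proc. STOC* (2024).

[11] O. Korten and T. Pitassi, in *Proc. FOCS* (2024); ECCC Report TR24-076.

[12] M. Boyer, G. Brassard, P. Høyer, and A. Tapp, Fortschr. Phys. **46**, 493 (1998).

[13] C. Dürr and P. Høyer, arXiv:quant-ph/9607014 (1996).

[14] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[15] M. B. Cohen, C. Musco, and J. Pachocki, in *Proc. APPROX* (2016); for integer matrices, see also D. P. Woodruff and T. Yasuda, in *Proc. FOCS* (2022).

[16] M. Li, G. L. Miller, and R. Peng, in *Proc. FOCS* (2013).

[17] I. Newman, Inf. Process. Lett. **39**, 67 (1991).

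[18] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, Random Struct. Algorithms **3**, 289 (1992).

[19] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[20] T. Lee and J. Roland, Comput. Complex. **22**, 429 (2013).
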